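# Online Bin Packing with Coarse Item Size Estimates: Ratio 3/2 for Every δ < 3/17

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose you are loading crates and have judged the size of every object by eye. You may well be off by ten or fifteen percent. Are such estimates still worth having?

In *online bin packing with item size estimates*, introduced by Gehnen and Usdenski, every size is announced in advance up to a relative error δ. They gave a 3/2-competitive algorithm for δ ≤ 1/35, that is, for errors below 2.9%.

We present a deterministic algorithm with the same asymptotic ratio for every fixed δ < 3/17, about 17.6%. Its additive constant depends only on δ. The error bound is needed only for items that might have a size between 1/2 and 2/3. On the negative side, no deterministic algorithm beats 3/2 if δ > 17/18, and none attains 3/2 if δ > 41/43.

## 1 Introduction

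An online bin packing algorithm must assign each item to a bin of capacity 1 before it sees the next one. Much of the difficulty comes from items slightly larger than 1/2. Room left for them is wasted if they never arrive. If they arrive and no room was left, each occupies a half-empty bin.

Gehnen and Usdenski [9] studied how size estimates help with this decision. They proved a lower bound of 4/3 for every accuracy δ > 0, and a lower bound of 3/2 for δ > 41/43. Their algorithm Planned-Harmonic is 3/2-competitive for δ ≤ 1/35. They also obtained the optimal ratio 4/3 when at most two items fit into a bin. Among the improvements they suggest is to keep the ratio 3/2 for less precise estimates. We know of no later work that enlarges this range.

Our main result enlarges it by a factor of more than six, to all δ < 3/17. The ratio between the ends of an item's interval may thus be any constant below 10/7, instead of 18/17.

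Planned-Harmonic combines items only if they fit together at their largest possible sizes. With coarse estimates this leaves little room. For δ = 1/6, an item may lie anywhere in [0.6, 0.84], so a companion of size 1/6 is not certain to fit. Our algorithm therefore also prepares bins that may turn out to be too full. Such a bin is shared by several announced items, and it is wasted only if enough of them are so large that they pay for it. Reservations can also move from one item to another during the run.

Section 2 contains the lower bounds. Section 3 presents and analyzes the algorithm. Section 4 treats additive errors and wrong estimates, and Section 5 lists open questions.

### 1.1 Related Work

Without estimates, Yao [14] proved a lower bound of 3/2, which Brown [8] and Liang [11] raised by adding batches of smaller items. The best known lower bound is 1.54278 [5]. Advanced Harmonic [4] achieves 1.57829, and a recent preprint [12] reports 1.57822 after retuning its parameters. A ratio of 3/2 is therefore better than what any algorithm without estimates can guarantee.

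We use two ideas from this line of work. Setting aside a fixed fraction of a size class to wait for large items is the idea behind Refined-Harmonic [10] and Modified-Harmonic [13]. Packing one class into groups of different cardinalities, in fixed proportions, is done in Advanced Harmonic [4].

### 1.2 Relaxed Online Computation

Reserve-Critical, by Boyar et al. [7], achieves 3/2 when it is told the exact number of items in (1/2, 2/3]. Later work considers advice of constant size [2], untrusted advice [1], and predicted size frequencies [3]. Size estimates do not determine the number that Reserve-Critical needs, even approximately.

Our analysis has the same two cases as those of Reserve-Critical and Planned-Harmonic: either the bins are 2/3 full on average, or the smallest items cost nothing. From Planned-Harmonic we also take the rule that an item of size at most 1/2 uses a reservation only as a last resort. The new parts are the sharing of risky bins and the rules for moving reservations between items with different intervals.

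### 1.3 Preliminaries and Notation

**Definition 1 (the model of [9]).** The algorithm first receives an accuracy δ and an estimate c′(a) for every item a of a list L. The actual sizes

$$c(a)\in[(1-\delta)c'(a),\ \min\{(1+\delta)c'(a),1\}]$$

are then revealed one at a time. Each item must be packed irrevocably when it is revealed.

**Definition 2.** Let A(L) be the number of bins used by an algorithm A, and OPT(L) the minimum possible number. The algorithm is *R-competitive* if A(L) ≤ R·OPT(L) + C for all L, where C does not depend on L.

We write [lo(a), up(a)] for the announced interval of a. Items are named by their actual size:

| small | medium | critical | huge |
|---|---|---|---|
| (0, 1/3] | (1/3, 1/2] | (1/2, 2/3) | [2/3, 1] |

Critical and huge items are *large*. An item is a *candidate* if its interval meets (1/2, 2/3). In particular, every critical item is a candidate.

## 2 Lower Bounds

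We first show that the ratio 3/2 cannot be kept for all δ < 1. As in [9], the adversary imitates the end of a classical instance by shrinking the remaining items. We use the sizes of [8, 11, 14] and a weight argument in the style of [6], with a separate estimate for each batch.

**Theorem 3.** *Let A be a deterministic R-competitive algorithm for accuracy δ. If δ > 17/18, then R ≥ 3/2. If δ > 41/43, then R ≥ 3038/2025 > 3/2.*

*Proof.* Let n be a multiple of 1764 and let ε > 0 be sufficiently small. Batches 0, 1, 2, 3 contain n items each. Their *full sizes* are 1/j + ε for j = 43, 7, 3, 2, respectively. The estimate of an item is its full size divided by 1 + δ.

In the list $L_i$, the batches up to i have full size and the later ones have reduced sizes, specified below. Let $b_i$ be the number of bins that A has opened after batch i of $L_3$. Up to that point $L_i$ and $L_3$ are indistinguishable, so $b_i\le A(L_i)$.

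Give the items of the four batches the weights 1/6, 1, 2, 2, and consider the packing of $L_3$.

- Every weight is less than 43/6 times the item's size and is a multiple of 1/6. So every bin weighs at most 7.
- Outside batch 0, every weight is an integer less than 7 times the item's size. So a bin opened in batch 1 weighs at most 6.
- A bin opened in batch 2 holds at most two items, and a bin opened in batch 3 holds one.

The total weight is therefore at most

$$7b_0+6(b_1-b_0)+4(b_2-b_1)+2(b_3-b_2)=b_0+2b_1+2b_2+2b_3. \tag{1}$$

If δ > 17/18, then (1−δ)/(1+δ) < 1/35, so the reduced sizes may be 1/(35j) − ε. Omit batch 0. Since 1/7 + 1/105 + 1/70 = 1/6, the lists $L_1,L_2,L_3$ fit into n/6, n/2 and n bins. Now (1) gives 5n ≤ (10/3)Rn + O(1), so R ≥ 3/2.

If δ > 41/43, the reduced sizes may be 1/(42j). The full-size items of $L_0,\dots,L_3$ fit into n/42, n/6, n/2 and n bins. Packing each reduced batch separately, we obtain packings with 83, 329, 903 and 1764 times n/1764 bins. Now (1) gives 31n/6 ≤ (6075/1764)Rn + O(1), so R ≥ 3038/2025. ∎

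## 3 The Seat-Booking Algorithm for Coarse Estimates

Fix a constant ρ with 1 ≤ ρ < 10/7. In this section we assume only that all sizes lie in their announced intervals and that

$$\mathrm{up}(a)\le\rho\cdot \mathrm{lo}(a)\quad\text{for every candidate }a. \tag{2}$$

For δ < 3/17, this holds with ρ = (1+δ)/(1−δ). All O(1) terms depend only on ρ.

### 3.1 The Algorithm

The algorithm Seat-Booking (SB) packs small items into groups of bins, called blocks. A finished block offers seats, which are assigned to candidates that have not yet arrived. The patterns of the blocks are fixed in a planning phase. An update phase then handles each arriving item.

#### 3.1.1 Planning Phase

**Types.** By (2), every candidate satisfies 7/20 < lo(a) < 2/3. In particular, no candidate is small. Put λ = 10/(7ρ) > 1 and $\ell_t=\frac7{20}\lambda^t$. The *types* are the finitely many integers t ≥ 0 with $\ell_t<2/3$.

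A candidate a has type t if $\ell_t\le \mathrm{lo}(a)<\ell_{t+1}$. By (2), its size then lies in $[\ell_t,\frac{10}7\ell_t]$. Define

$$s_t=1-\tfrac{10}{7}\ell_t,\qquad d_t=\tfrac23-\ell_t .$$

A candidate of type t leaves space at least $s_t$ in its bin, and it needs at most $d_t$ further volume to reach 2/3. We have

$$d_t=\tfrac7{10}s_t-\tfrac1{30},\qquad \tfrac1{21}<s_t\le\tfrac12,\qquad d_t\le\tfrac23s_t\le\tfrac13. \tag{3}$$

Type t is *ambiguous* if $\ell_t\le1/2$. Candidates of all other types are certain to be large.

**Blocks.** Fix a type t and write s and d for $s_t$ and $d_t$. We divide (0, 1/6] ∪ (1/5, 1/3] into finitely many *ranges*. A *block of type t* is a group of bins filled with items from a single range.

Some of its bins are *slots*, each of which may later receive one candidate. The others are *side bins*. The *level* of a slot is the total size of its small items. A complete block has k *seats*. There are four patterns. The ranges in A and B are intersected with (0, 1/6], and dropped if they become empty.

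- **Pattern A** is used for each of the ranges (0, s/3] and (s/3, s/2]. The block is one slot, which is complete as soon as its level is at least 2s/3. Here k = 1.

- **Pattern B** is used for the range (s/2, s]. The block has one slot with two items and four slots with one item each. Here k = 5.

- **Pattern C** is used for (s, 1/6] if s < 1/6. In that case (3) gives 2d < s, so we can fix an integer m ≥ 1 with (4m+1)s ≥ (8m+4)d. Divide (s, 1/6] into ranges of length at most 1/(6(4m+1)). A block has m slots with two items and 2m+1 slots with one item. Here k = 8m+4.

- **Pattern D** is used for each of the ranges (1/5, 7/33], (7/33, 1/4], (1/4, 7/24] and (7/24, 1/3]. The block has one slot with one item. In the first two ranges, it also has one side bin with four items. In the last two, it also has three side bins with three items each. Here k = 1 if the level of the slot is at most s, and k = 3 otherwise.

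No block has more slots than seats. Let κ be an upper bound on the number of seats and on the number of bins of any block. Let K be κ times the number of types.

#### 3.1.2 Update Phase

For each type and each of its ranges, SB keeps one block *in preparation*, initially empty. A complete block may be *activated*, which assigns its seats to candidates.

An unrevealed candidate holds at most one seat, and it is *free* if it holds none. Initially all candidates are free. A type is *plentiful* if it currently has at least κ free candidates. A slot is *covered* once it contains a candidate.

The rules refer to three ways of packing an item.

- To **use a seat**, the item goes into the highest-level uncovered slot of that block in which it fits. If there is none, it gets a new bin. The seat is then spent, and the item is called a *user* of the block.
- To **open a waiting bin**, the item gets a new bin that may later receive small items. A waiting bin is *deficient* while its load is below 2/3. Every small item fits into a deficient bin.
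- To be packed **by default**, a large item gets a new bin. Medium items are packed in pairs in bins of their own. Small items are packed by Next Fit in bins of their own.

SB starts in *booking mode*, where it treats an arriving item a as follows. Within each case, the first applicable rule is taken.

> **1. The item a is small.**
>
> (a) If there is a deficient bin, put a into it.
>
> (b) If c(a) ∈ (1/6, 1/5], pack a by default.
>
> (c) If no type is plentiful, switch to closing mode.
>
> (d) Let t be the highest plentiful type, and consider its block in preparation for the range containing c(a). If this block is complete, activate it by giving its seats to free candidates of type t, and replace it by an empty block. Add a to the block now in preparation.
>
> **2. The item a holds a seat of a block of type t.**
>
> (a) If a is large, it uses its seat.
>
> (b) If some free candidate has type at most t, pass the seat to it and pack a by default.
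>
> (c) Switch to closing mode.
>
> **3. The item a is critical and holds no seat.**
>
> (a) If some active block of ambiguous type has an unused seat, choose such a block of lowest type t. If the type of a is at most t, then a uses one of its unused seats, whose holder becomes free. If the type of a exceeds t, then a opens a waiting bin.
>
> (b) If some active block of pattern D has an uncovered slot, put a into this slot. Cancel the unused seats of the block and make their holders free. The block is now *dissolved*.
>
> (c) The item a opens a waiting bin.
>
> **4. In all other cases,** pack a by default.

The switch to *closing mode* is permanent and already applies to the item that caused it. In closing mode, every item that holds a seat uses it, even if the item is medium. All other items are packed by default.

Rule 3(b) is feasible because the slot has level at most 1/3 and c(a) < 2/3.

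### 3.2 The Analysis

**Theorem 4.** *For every fixed ρ < 10/7 and every instance satisfying (2),*

$$\mathrm{SB}(L)\le\tfrac32\,\mathrm{OPT}(L)+O(1).$$

*In particular, Seat-Booking is 3/2-competitive for every fixed δ < 3/17.*

We begin with two observations that follow directly from the rules.

- Every holder or user of a seat in a block of type t has type at most t. Its size therefore lies in $(1/3,\,1-s_t]$.
- If t is not ambiguous, then rules 2(b), 2(c) and 3(a) never apply to the block. All its users then have type exactly t.

For a complete block, define its *value* v as the total size of its small items minus 2/3 for each side bin. Let q(h) be the number of its slots of level at least h.

**Lemma 5.** *Every complete block of type t has the following properties, where s = $s_t$ and d = $d_t$.*

1. *v ≥ kd.*
2. *If a slot has level h > s, then h ≤ 1/3 and* $v+k(\frac13-h)\ge\frac23q(h)$.
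3. *If a slot has level h > s and the pattern is not D, then either k ≥ 5q(h), or h ≤ 1/6 and k ≥ 2q(h).*

*Proof.* **Pattern A.** In the first range, the last item adds at most s/3 to a level below 2s/3. In the second range, the slot has exactly two items. In both cases the level lies in [2s/3, s]. Property 1 follows from (3), and the other two are vacuous.

**Pattern B.** The range is nonempty only if s < 1/3. Hence

$$v>3s>\tfrac72s-\tfrac16=5d.$$

Only the slot with two items has a level h > s. Thus q(h) = 1, which gives property 3. Moreover, h ≤ min{1/3, 2s} and v ≥ h + 2s ≥ 2h. Therefore

$$v+5(\tfrac13-h)\ge\tfrac53-3h\ge\tfrac23 .$$

**Pattern C.** There are 4m+1 items, each larger than s, so property 1 holds by the choice of m. Let b ≤ 1/6 be the upper end of the range. The bound on the length of the range gives

$$v\ge(4m+1)b-\tfrac16 .$$

This length is at most 1/30 < s, so every slot with two items is higher than every slot with one.

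A slot with two items has h ≤ 2b ≤ 1/3 and q(h) ≤ m. So k ≥ 5q(h), and

$$v+k(\tfrac13-h)\ge(4m+1)b-\tfrac16+(4m+1)(\tfrac16-b)=\tfrac23m .$$

A slot with one item has h ≤ b ≤ 1/6 and q(h) ≤ 3m+1. So k ≥ 2q(h), and

$$v+k(\tfrac13-h)\ge\tfrac{8m+4}{3}-(4m+3)b-\tfrac16\ge\tfrac23(3m+1).$$

**Pattern D.** Let (b′, b] be the range and h ≤ b the level of the slot. Then v ≥ h + e, where e = 4b′ − 2/3 in the first two ranges and e = 9b′ − 2 in the last two.

| range (b′, b] | e | (11b − 1)/10 | 2b − 1/3 |
|---|---|---|---|
| (1/5, 7/33] | 2/15 | 2/15 | 1/11 |
| (7/33, 1/4] | 2/11 | 7/40 | 1/6 |
| (1/4, 7/24] | 1/4 | 53/240 | 1/4 |
| (7/24, 1/3] | 5/8 | 4/15 | 1/3 |

If h ≤ s, then k = 1 and v > 1/5 + 2/15 = 1/3 ≥ d.

If h > s, then k = 3 and q(h) = 1. In every row, e is at least as large as the two entries to its right. Using (3), we get

$$v\ge\tfrac{21}{10}h-\tfrac1{10}>3d\qquad\text{and}\qquad v+3(\tfrac13-h)\ge1-2h+e\ge\tfrac23 .\qquad∎$$

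The next lemma shows that a slot stays uncovered only if many users are very large.

**Lemma 6.** *Consider an activated block of type t that is never dissolved and ends with r ≥ 1 uncovered slots. Let h be the lowest level among these slots. Then $h>s_t$, and at least k − q(h) + r users of the block are larger than 1 − h.*

*Proof.* At the end no unrevealed candidate is left to hold a seat, so the block has exactly k users. A user of size at most 1 − h could have taken the uncovered slot of level h. It therefore took a slot of level at least h.

Exactly q(h) − r such slots are covered, which proves the second claim. Since q(h) ≤ k, some user is larger than 1 − h. All users have size at most $1-s_t$, so $h>s_t$. ∎

Serving the types from the highest to the lowest has the following effect.

**Lemma 7.** *Suppose that, between two arrivals in booking mode, an active block B of ambiguous type t has an unused seat. Then no type above t is plentiful, and there are at most K deficient bins.*

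*Proof.* When B was activated, no type above t was plentiful. Candidates become free only through rules 3(a) and 3(b). While B has an unused seat, rule 3(b) is not reached, and rule 3(a) frees only candidates of type at most t. So no type above t has gained a free candidate since the activation of B. This proves the first claim.

Let τ be the moment just after the most recent activation of any block. By rule 1(a), there was no deficient bin at τ. The block B has had an unused seat ever since τ.

Each waiting bin opened after τ was therefore opened under rule 3(a). The item a that opened it had a higher type than some block B′ of ambiguous type with an unused seat. The block B′ was already active at τ. Applying the first paragraph to B′, we see that at time τ the item a was free and its type was not plentiful. There are at most K such candidates. ∎

Call a run *saturated* if it switches to closing mode or ends with at most K deficient bins. For these runs we argue by volume.

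**Lemma 8.** *In a saturated run,* $\mathrm{SB}(L)\le\frac32\sum_{a\in L}c(a)+O(1)$.

*Proof.* Define the *surplus* of a bin as its final load minus 2/3. It suffices to show that the total surplus is at least −O(1).

*Exceptional bins.* If the switch is caused by rule 1(c), there is no deficient bin and no plentiful type.

If it is caused by rule 2(c), the arriving item is medium, so its block has an ambiguous type t. No free candidate has type at most t. By Lemma 7, no higher type is plentiful and at most K bins are deficient.

In both cases at most K candidates are free at the switch, and closing mode opens no waiting bins. Hence every saturated run ends with at most K deficient bins and packs at most K critical items by default. The blocks in preparation occupy O(1) bins. Together with the last Next Fit bin, all these bins have total surplus at least −O(1).

*Other bins outside the blocks.* The remaining waiting bins and Next Fit bins have nonnegative surplus, and so do the bins of huge items packed by default.

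Give each medium item a that is packed by default the *credit* c(a) − 1/3 > 0. At most one of these items is unpaired. The surplus of their bins is thus at least the total credit minus 1/3. We may therefore spend each credit once on the blocks.

*Dissolved blocks.* The slot has load above 1/5 + 1/2 > 2/3. Every user arrived while this slot was uncovered and did not fit, so it is larger than 2/3. The side bins have load above 3/4. All these bins have nonnegative surplus.

*Other activated blocks.* Consider such a block of type t, together with the bins opened by its users. Suppose it ends with r uncovered slots, and let X be the total size of its k users. Apart from the side bins there are k + r bins, so the surplus is

$$v+X-\tfrac23(k+r). \tag{4}$$

First let r ≥ 1. Take h from Lemma 6 and put q = q(h). Every user is larger than 1/3, so

$$X\ge(k-q+r)(1-h)+\tfrac13(q-r)\ge k(1-h)-\tfrac23(q-r).$$

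Thus (4) is at least $v+k(\frac13-h)-\frac23q$, which is nonnegative by Lemma 5(2).

Now let r = 0. If the first holder of a seat passed it on by rule 2(b), assign the credit of that holder to the seat. An item passes on at most one seat, so no credit is assigned twice. We claim that, for every seat, the size of the user plus the assigned credit is at least $\ell_t$.

- If the user is the first holder, it has type t, and the claim holds.
- If the user is another item and is large, then t is ambiguous. Its size exceeds $1/2\ge\ell_t$.
- If the user is another item and is medium, then the seat reached it through rule 2(b) alone. The first holder contributes a credit of at least $\ell_t-1/3$, and the user is larger than 1/3.

So (4) plus the assigned credits is at least $v+k\ell_t-\frac23k=v-kd_t$. This is nonnegative by Lemma 5(1). ∎

In the remaining case, the items of size at most 1/6 can be given weight zero.

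**Lemma 9.** *In a run that is not saturated,* $\mathrm{SB}(L)\le\frac32\mathrm{OPT}(L)+O(1)$.

*Proof.* The run stays in booking mode and ends with more than K deficient bins. Let a be the item that opened the last of these bins. Just after a was packed, all of them were deficient. By Lemma 7, no active block of ambiguous type had an unused seat at that time.

Opening a waiting bin changes no seat, so a was handled by rule 3(c). Rule 3(b) did not apply, so every active block of pattern D had its slot covered. From then on there is always a deficient bin, and no further block is activated. Hence **no activated block of pattern D ends with an uncovered slot.**

Define the following weights.

| size | (0, 1/6] | (1/6, 1/4] | (1/4, 1/3] | (1/3, 1/2] | (1/2, 2/3) | [2/3, 5/6) | [5/6, 1] |
|---|---|---|---|---|---|---|---|
| weight | 0 | 1/5 | 3/10 | 1/2 | 1 | 6/5 | 3/2 |

Every feasible bin has weight at most 3/2:

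- If it has no large item, every weight is at most 3/2 times the item's size.
- An item of size at least 5/6 leaves room only for items of weight 0.
- An item in [2/3, 5/6) leaves room for at most one item of positive weight. That item is small and weighs at most 3/10.
- A critical item leaves room for at most two items of positive weight. A single one weighs at most 1/2. If there are two, neither is medium and at most one exceeds 1/4. Together they then weigh at most 3/10 + 1/5 = 1/2.

The total weight W therefore satisfies W ≤ (3/2)·OPT(L).

It remains to pay for the bins of SB with this weight. We ignore the O(1) bins of the blocks in preparation, the last Next Fit bin, and a possible unpaired medium item.

Every large item pays 1 for its own bin. All medium items are packed by default, and each pair pays for its bin. In booking mode, Next Fit receives only items from (1/6, 1/5]. Each of its bins thus holds five items and has weight 1.

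An activated block of pattern D has either five items of weight 1/5 and one side bin, or ten items of weight 3/10 and three side bins. So its small items pay for its side bins.

Every covered slot and every waiting bin contains a large item. The only unpaid bins are therefore the uncovered slots of blocks whose pattern is not D. Such blocks are never dissolved. Consider one with r ≥ 1 uncovered slots, take h from Lemma 6, and put q = q(h) ≥ r. At least k − q + r of its users are larger than 1 − h. By Lemma 5, one of two cases applies.

- If h ≤ 1/3 and k ≥ 5q, then at least 5r users are larger than 2/3. Each has weight at least 1/5 left.
- If h ≤ 1/6 and k ≥ 2q, then at least 2r users are larger than 5/6. Each has weight 1/2 left.

In either case the users pay for the r slots. No item is a user of two blocks, so SB(L) ≤ W + O(1). ∎

The total size of the items is at most OPT(L). Lemmas 8 and 9 therefore prove Theorem 4.

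The ratio 3/2 is tight for SB. On n items of size 1/3 + ε followed by n items of size 1/2 + ε, it uses at least 3n/2 bins, while n bins suffice.

## 4 Additive Errors and Wrong Estimates

Gehnen and Usdenski [9] also ask about additive deviations, and about a limited number of items that violate their estimates. Theorem 4 gives upper bounds for both variants.

**Corollary 10.** *Fix Δ < 3/40. If every size is announced up to an additive error of at most Δ, then SB is 3/2-competitive.*

*Proof.* A candidate has up(a) > 1/2, so lo(a) ≥ up(a) − 2Δ ≥ (1 − 4Δ)·up(a). Thus (2) holds with ρ = 1/(1 − 4Δ) < 10/7. ∎

**Corollary 11.** *Fix δ < 3/17. There is an online algorithm that uses at most* $\frac32\mathrm{OPT}(L)+\frac52f+O(1)$ *bins if f items lie outside their announced intervals. It does not need to know f.*

*Proof.* Put each such item a into a bin of its own, and give SB a dummy item of size c′(a) instead. The resulting list L′ respects the estimates and has OPT(L′) ≤ OPT(L) + f. At most SB(L′) + f bins are used, so the claim follows from Theorem 4. ∎

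## 5 Final Remarks and Open Questions

Let δ\* be the supremum of the accuracies that admit a deterministic 3/2-competitive algorithm. Theorems 3 and 4 give

$$\tfrac3{17}\le\delta^*\le\tfrac{41}{43}.$$

We have not determined δ\*, and our algorithm does not achieve a ratio below 3/2.

The value 3/17 comes from our blocks. Pattern C needs 2d < s whenever s < 1/6. An item in [7/12, 5/6] has s = 1/6 and d = 1/12, and the ends of this interval have ratio 10/7. This limits the present construction, but it is not a lower bound for the problem.

SB never combines a medium item with a large one. This is why the items of size at most 1/6 must have weight zero in Lemma 9. Delayed-Best-Fit [9] does create such combinations. It would be interesting to know whether it can be merged with shared reservations, either to lower the ratio throughout our range or to reach δ = 1/3, where sizes are known only up to a factor of two.

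## References

[1] S. Angelopoulos, C. Dürr, S. Jin, S. Kamali, M. Renault. Online computation with untrusted advice. ITCS 2020. arXiv:1905.05655.

[2] S. Angelopoulos, C. Dürr, S. Kamali, M. Renault, A. Rosén. Online bin packing with advice of small size. *Theory of Computing Systems* 62:2006–2034, 2018.

[3] S. Angelopoulos, S. Kamali, K. Shadkami. Online bin packing with predictions. IJCAI 2022. arXiv:2102.03311.

[4] J. Balogh, J. Békési, G. Dósa, L. Epstein, A. Levin. A new and improved algorithm for online bin packing. ESA 2018. arXiv:1707.01728.

[5] J. Balogh, J. Békési, G. Dósa, L. Epstein, A. Levin. A new lower bound for classic online bin packing. *Algorithmica* 83:2047–2062, 2021.

[6] J. Balogh, J. Békési, G. Galambos. New lower bounds for certain classes of bin packing algorithms. *Theoretical Computer Science* 440:1–13, 2012.

[7] J. Boyar, S. Kamali, K. S. Larsen, A. López-Ortiz. Online bin packing with advice. *Algorithmica* 74:507–527, 2016.

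[8] D. J. Brown. A lower bound for on-line one-dimensional bin packing algorithms. Technical Report R-864, Coordinated Science Laboratory, Urbana, 1979.

[9] M. Gehnen, A. Usdenski. Online bin packing with item size estimates. arXiv:2505.09321, 2025.

[10] C. C. Lee, D. T. Lee. A simple on-line bin-packing algorithm. *Journal of the ACM* 32(3):562–572, 1985.

[11] F. M. Liang. A lower bound for on-line bin packing. *Information Processing Letters* 10(2):76–79, 1980.

[12] K. Martin. Tightening the online bin packing gap from both sides, and the limits of the current methods. arXiv:2610.32367, 2026.

[13] P. Ramanan, D. J. Brown, C. C. Lee, D. T. Lee. On-line bin packing in linear time. *Journal of Algorithms* 10(3):305–326, 1989.

[14] A. C.-C. Yao. New algorithms for bin packing. *Journal of the ACM* 27(2):207–227, 1980.
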